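# A Short Proof of the Approximation Rate for Functions with Multi-Features on the Sphere by Deep Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

J. Huang showed that a downsampled deep convolutional neural network (DCNN), followed by $N$ sigmoidal neurons, approximates a Lipschitz-$\beta$ function of $d^*$ Sobolev features on the unit sphere at the rate $N^{-\beta/d^*}$. We give a short, self-contained proof. One trigonometric approximation estimate serves both the features and the outer function, and the only function interpolated by ReLU neurons is $e^{iu}$. Gegenbauer kernels and cubature formulas are not needed, and the second group of convolutional layers shrinks to a single layer. The theorem is obtained for the full range of parameters, with a depth of smaller order than in the original construction.

**Keywords:** convolutional neural networks; feature extraction; composite functions; Sobolev space; Fourier series

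**MSC:** 68T07, 41A25, 42A10

## 1. Introduction

The approximation theory of DCNNs used here begins with Zhou [1,2], who factorized long filters into short ones to prove universality and to compare convolutional with fully connected networks. Rates for Sobolev functions on the sphere followed in [3,4]. These rates deteriorate as the input dimension $d$ grows, which led Mao, Shi and Zhou to study targets that depend on one polynomial feature [5] or on several [6].

Huang [7] allowed general smooth features on the sphere. The targets are

$$f^*(x)=f(F_1(x),\dots,F_{d^*}(x)),\qquad x\in\mathbb S^{d-1},\tag{1}$$

with $F_\tau\in W^r_\infty(\mathbb S^{d-1})$ and $f$ Lipschitz-$\beta$. Theorem 1 of [7] gives the error $O(N^{-\beta/d^*})$, where $N$ is the width of the final layer. Its proof quotes four results: an approximation estimate for filtered Gegenbauer kernels, the positive cubature formula of Brown and Dai [8], a spline estimate for those kernels, and a rate theorem for sigmoidal networks. It then builds two long groups of convolutional layers.

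The kernels and the cubature serve to write each feature, approximately, as a finite sum of ridge functions. We instead extend the feature periodically to $\mathbb R^d$. A trigonometric polynomial is already a finite sum of ridge functions, all with the profile $e^{iu}$, so it remains only to replace the unit circle by an inscribed polygonal path. The trigonometric estimate used for this step also handles the outer function. We keep track of the depth throughout, because the error bound alone is a much weaker statement (Remark 2).

The ingredients have earlier sources. The closest is Mao and Zhou [9], who use periodic extension, a Jackson operator and Parseval's identity for shallow ReLU networks, followed by an empirical process argument. Approximating the exponentials one at a time goes back to Mhaskar and Micchelli [10], and Siegel and Xu [11] do so with multiscale splines. Lemma 2 below follows Mhaskar's finite difference argument [12], and Lemma 3 uses the filters and biases of [1–3]. Our contribution is the observation that the crudest forms of these ideas already prove Huang's theorem and improve its depth. We prove each of them in the form needed.

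## 2. Preliminaries

We write $|x|$ for the Euclidean norm and $\sigma(u)=\max\{u,0\}$. *Periodic* means $2\pi$-periodic in each variable. Unless stated otherwise, $C$ is a constant that depends only on $d,d^*,\beta,r,\rho$ and may change from line to line.

For $\rho=m+\gamma$ with an integer $m\ge0$ and $0<\gamma\le1$, let $\|g\|_{\operatorname{Lip}\rho}$ be the sum of the uniform norms of the derivatives of $g$ of order at most $m$ and the Lipschitz-$\gamma$ constants of those of order $m$.

### 2.1. Convolutional Networks with Downsampling

We use the architecture of [7].

**Definition 1.** Let $h^{(0)}(x)=x$, and let $d_j$ be the length of $h^{(j)}$. A filter $w^{(j)}$ supported in $\{0,\dots,s\}$ gives the matrix $T^{(j)}=(w^{(j)}_{i-k})\in\mathbb R^{(d_{j-1}+s)\times d_{j-1}}$. A *DCNN with downsampling parameters $\{d,1\}$ at layers $\{J_1,J_2\}$* has layers

$$h^{(j)}=\sigma\big(T^{(j)}h^{(j-1)}-b^{(j)}\big),\qquad 1\le j\le J_2,$$

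except that layer $J_1$ retains only the entries numbered $d,2d,3d,\dots$. The biases satisfy

$$b^{(j)}_{s+1}=\dots=b^{(j)}_{d_{j-1}},\qquad j<J_2.\tag{2}$$

The output is $c^{(J_2+1)}\cdot h^{(J_2+1)}$, where

$$h^{(J_2+1)}=\hat\sigma\big(F^{(J_2+1)}h^{(J_2)}-b^{(J_2+1)}\big)\in\mathbb R^N$$

is a fully connected layer.

We assume only that $\hat\sigma$ is infinitely differentiable near some point $u_0$ and that

$$\hat\sigma^{(i)}(u_0)\ne0,\qquad i=0,1,2,\dots.\tag{3}$$

Every activation admitted in [7] has this property. The growth conditions imposed there are not needed.

### 2.2. Sobolev Space on the Sphere

Let $\operatorname{Proj}_k$ be the projection onto spherical harmonics of degree $k$, and let $\lambda_k=k(k+d-2)$. A bounded function $F$ belongs to $W^r_\infty(\mathbb S^{d-1})$ if there is a bounded $G$ with

$$\operatorname{Proj}_kF=(1+\lambda_k)^{-r/2}\operatorname{Proj}_kG,\qquad k\ge0.$$

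Its norm is $\|F\|_{W^r_\infty}=\|G\|_\infty$.

The only property of this space that we use is the classical Sobolev embedding, in the following form. We identify $F$ with its continuous representative.

**Proposition 1.** *Let $d\ge3$ and $0<\rho<r$. Every $F\in W^r_\infty(\mathbb S^{d-1})$ is the restriction of a periodic function $g$ on $\mathbb R^d$ with $\|g\|_{\operatorname{Lip}\rho}\le C\|F\|_{W^r_\infty}$.*

For completeness we include a proof by the Poisson integral method (compare [13], Chapter V).

**Proof.** Assume $\|G\|_\infty=1$. The Poisson integral $u$ of $G$ is harmonic in the unit ball and bounded by $1$, so its derivatives of order $j$ are $O((1-|x|)^{-j})$ by Cauchy's estimates [14]. Fix $\chi\in C_c^\infty((\frac12,2))$ with $\chi(1)=1$. For $t>0$, put

$$g_t(x)=\chi(|x|)\,u(e^{-t}x/|x|),\qquad x\in[-\pi,\pi]^d,$$

and extend periodically. The derivatives of $g_t$ of order $j$ are $O(\Lambda^j)$, where $\Lambda=1+1/t$. Over a distance $\delta$, those of order $m$ therefore change by at most $C\Lambda^m\min\{1,\Lambda\delta\}\le C\Lambda^\rho\delta^\gamma$. Hence $\|g_t\|_{\operatorname{Lip}\rho}\le C(1+1/t)^\rho$.

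Factor $1+\lambda_k=(k+\mu_1)(k+\mu_2)$. Since $\mu_1+\mu_2=d-2>0$ and $\mu_1\mu_2=1$, the $\mu_i$ are real or conjugate, with real parts at least some $\kappa>0$. Let $v$ be the convolution on $(0,\infty)$ of the two functions $t^{r/2-1}e^{-\mu_it}/\Gamma(r/2)$. Then $v$ is real, and the gamma and beta integrals give

$$\int_0^\infty e^{-kt}v(t)\,dt=(1+\lambda_k)^{-r/2},\qquad |v(t)|\le \frac{t^{r-1}e^{-\kappa t}}{\Gamma(r)}.$$

As $\rho<r$, the function $g=\int_0^\infty g_t\,v(t)\,dt$ satisfies $\|g\|_{\operatorname{Lip}\rho}\le C$. On the sphere $\operatorname{Proj}_kg_t=e^{-kt}\operatorname{Proj}_kG$, so $g$ and $F$ have the same projections and coincide. $\square$

### 2.3. Trigonometric Approximation

Both the inner and the outer approximation come from the following form of Jackson's inequality.

**Proposition 2.** *Let $g$ be a real periodic function on $\mathbb R^D$ with $\|g\|_{\operatorname{Lip}\rho}<\infty$, and let $n\in\mathbb N$. There is a real trigonometric polynomial $g_n(x)=\sum_{\|k\|_\infty<n}a_ke^{ik\cdot x}$ with*

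$$\|g-g_n\|_\infty\le C_{D,\rho}\,\|g\|_{\operatorname{Lip}\rho}\,n^{-\rho}.$$

*If $g$ is even in each variable, so is $g_n$.*

**Proof.** Let $\phi$ be a Schwartz function whose Fourier transform $\psi$ is real, even in each variable, supported in $(-1,1)^D$, and equal to $1$ near $0$. Then $\phi$ is real and even in each variable, $\int\phi=1$, and all its other moments vanish. Put

$$g_n(x)=\int_{\mathbb R^D}g(x-y/n)\,\phi(y)\,dy.$$

Its Fourier coefficients are $\psi(k/n)\hat g(k)$, so it has the stated form and symmetry. By Taylor's formula, $g(x-y/n)-g(x)$ is a polynomial in $y$ without constant term, plus a remainder $O(\|g\|_{\operatorname{Lip}\rho}|y/n|^\rho)$. Integration against $\phi$ removes the polynomial and gives the bound. $\square$

## 3. Approximating Functions with Multiple Features on the Sphere

Let $B_F=\max_\tau\|F_\tau\|_\infty$. For $0<\beta\le1$, the norm of $W^\beta_\infty([-B_F,B_F]^{d^*})$ is the uniform norm plus the Lipschitz-$\beta$ constant. Estimate (4) below is Theorem 1 of [7], and (5) adds a bound on the depth.

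**Theorem 1.** *Let $d\ge3$, $2\le s\le d$, $d^*\le d$, $r>0$, $0<\beta\le1$ and $N\in\mathbb N$, and fix any $\rho\in(0,r)$. Let $f^*$ have the form (1), with $F_\tau\in W^r_\infty(\mathbb S^{d-1})$ and $f\in W^\beta_\infty([-B_F,B_F]^{d^*})$. Then some network as in Definition 1 satisfies*

$$\big\|c^{(J_2+1)}\cdot h^{(J_2+1)}-f^*\big\|_{L_\infty(\mathbb S^{d-1})}\le c_1\|f\|_{W^\beta_\infty}N^{-\beta/d^*},\tag{4}$$

*where $c_1=C\max_\tau\|F_\tau\|_{W^r_\infty}^\beta$, and*

$$J_2=J_1+1\le C\,N^{\frac1{d^*}\left(\frac12+\frac{5d+4}{4\rho}\right)}.\tag{5}$$

*Its convolutional layers do not depend on $f$ or on the features.*

### 3.1. Proof of Theorem 1

Three lemmas treat the inner functions, the outer function and the convolutional layers, in that order.

**Lemma 1.** *For $0<\epsilon\le1$ there are $M\le C\epsilon^{-\frac12-\frac{5d+4}{4\rho}}$ pairs $(y_l,t_l)\in\mathbb R^d\times\mathbb R$ with the following property. For every $F\in W^r_\infty(\mathbb S^{d-1})$, some real linear combination $\hat F$ of the functions $\sigma(y_l\cdot x-t_l)$ satisfies $|F-\hat F|\le C\epsilon\|F\|_{W^r_\infty}$ on the sphere.*

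**Proof.** Assume $\|F\|_{W^r_\infty}=1$, and set $n=\lceil\epsilon^{-1/\rho}\rceil$ and $\delta=\epsilon^{1/2}n^{-d/4}$. Propositions 1 and 2 give $g_n=\sum_{\|k\|_\infty<n}a_ke^{ik\cdot x}$ with $|g_n|\le C$ everywhere and $|F-g_n|\le C\epsilon$ on the sphere. By the Cauchy–Schwarz inequality and Parseval's identity, $\sum|a_k|\le Cn^{d/2}$.

Let $E$ be the piecewise linear interpolant of $e^{iu}$ at the points of $\delta\mathbb Z$, so that $|e^{iu}-E(u)|\le\delta^2$. Put

$$\hat F(x)=\operatorname{Re}\sum_{\|k\|_\infty<n}a_kE(k\cdot x).$$

Then $|g_n-\hat F|\le Cn^{d/2}\delta^2=C\epsilon$.

On the sphere, $|k\cdot x|\le L\delta$ with $L=\lceil\sqrt d\,n/\delta\rceil$. On $[-L\delta,L\delta]$, the function $E$ is a linear combination of the functions $\sigma(u-j\delta)$, $-L-1\le j<L$: the first two span the affine functions, and the rest supply the changes of slope. So the pairs $(k,j\delta)$ suffice, and their number is at most

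$$(2n)^d(2L+1)\le Cn^{d+1}/\delta=Cn^{(5d+4)/4}\epsilon^{-1/2}.\qquad\square$$

**Lemma 2.** *Let $R>0$, and suppose $|f(z)-f(z')|\le|z-z'|^\beta$ on $[-R,R]^{d^*}$. There is a function $\Phi(z)=\sum_{k=1}^N\hat c_k\,\hat\sigma(\hat a_k\cdot z-\hat b_k)$ with $|f-\Phi|\le CR^\beta N^{-\beta/d^*}$ on this cube.*

**Proof.** Let $p=\lfloor N^{1/d^*}\rfloor\ge\frac12N^{1/d^*}$. The function

$$g(\theta)=f(R\cos\theta_1,\dots,R\cos\theta_{d^*})-f(0)$$

is periodic and even in each variable, and $\|g\|_{\operatorname{Lip}\beta}\le CR^\beta$. Its approximant $g_p$ from Proposition 2 is a combination of products $\prod_j\cos(k_j\theta_j)$ with $0\le k_j<p$. Since $\cos k\theta$ is a polynomial of degree $k$ in $\cos\theta$, we obtain a polynomial $P$, of degree less than $p$ in each variable, with $|f-P|\le CR^\beta p^{-\beta}$ on the cube.

For a multi-index $\alpha\in\{0,\dots,p-1\}^{d^*}$ of order $|\alpha|$, take the $\alpha$-th difference quotient of $a\mapsto\hat\sigma(u_0+a\cdot z)$ at $a=0$. As the step $\eta$ decreases to $0$,

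$$\eta^{-|\alpha|}\sum_{0\le\nu\le\alpha}(-1)^{|\alpha-\nu|}\binom\alpha\nu\hat\sigma(u_0+\eta\,\nu\cdot z)\longrightarrow\hat\sigma^{(|\alpha|)}(u_0)\,z^\alpha.\tag{6}$$

The convergence is uniform on the cube, because the left side is $z^\alpha$ times an average of values of $\hat\sigma^{(|\alpha|)}$ within distance $\eta|\alpha|R$ of $u_0$.

All these quotients use the same $p^{d^*}\le N$ neurons, indexed by $\nu\in\{0,\dots,p-1\}^{d^*}$. By (3), for small $\eta$ some combination of them is within $R^\beta p^{-\beta}$ of $P$. Unused neurons receive the coefficient $0$. $\square$

**Lemma 3.** *Given $(y_l,t_l)\in\mathbb R^d\times\mathbb R$, $1\le l\le M$, let $J_1=\lceil Md/(s-1)\rceil$ and $J_2=J_1+1$. There are filters and biases as in Definition 1 such that*

$$\big(h^{(J_2)}(x)\big)_l=\sigma(y_l\cdot x-t_l),\qquad 1\le l\le M,\quad x\in\mathbb S^{d-1}.$$

**Proof.** Identify each vector or filter $(v_i)$ with the polynomial $\sum_iv_i\zeta^i$, so that $T^{(j)}$ is multiplication by $w^{(j)}$. Let

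$$U(\zeta)=\sum_{l=1}^M\sum_{k=1}^d(y_l)_k\,\zeta^{ld-k}.$$

The coefficient of $\zeta^{ld}$ in $U(\zeta)\sum_{k=1}^dx_k\zeta^k$ is $y_l\cdot x$. The polynomial $U$ has degree less than $Md$ and splits into real factors of degree at most $2$. Collect these into blocks of degree $s-1$ or $s$, allowing the last block to be smaller. After padding with factors $1$, we have $U=w^{(J_1)}\cdots w^{(1)}$ with every $\deg w^{(j)}\le s$.

Let $v^{(j)}(x)=T^{(j)}\cdots T^{(1)}x$, and let $\mathbf 1$ denote a vector of ones. Put $B_0=0$ and, for $1\le j\le J_1$,

$$B_j=\max_{|x|=1}\|v^{(j)}(x)\|_\infty,\qquad b^{(j)}=B_{j-1}T^{(j)}\mathbf 1-B_j\mathbf 1.$$

Rows $s+1,\dots,d_{j-1}$ of $T^{(j)}$ each contain the whole filter, so (2) holds. By induction, the argument of $\sigma$ in layer $j$ is the nonnegative vector $v^{(j)}(x)+B_j\mathbf 1$, which $\sigma$ leaves unchanged. After downsampling, entry $l\le M$ of $h^{(J_1)}(x)$ is therefore $y_l\cdot x+B_{J_1}$.

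In layer $J_2$, take the filter $1$, the biases $B_{J_1}+t_l$ for $l\le M$, and the bias $0$ elsewhere. $\square$

**Proof of Theorem 1.** Let $A=\max_\tau\|F_\tau\|_{W^r_\infty}$. One neuron represents any constant, so we may assume $A>0$ and, by scaling, $\|f\|_{W^\beta_\infty}=1$. Extend $f$ to $\mathbb R^{d^*}$ by composing it with the nearest-point projection onto its cube. This preserves its Lipschitz-$\beta$ constant.

Apply Lemma 1 with $\epsilon=N^{-1/d^*}$, and apply Lemma 3 to the resulting pairs. The convolutional layers satisfy (5) and do not depend on the target. With $S=(F_1,\dots,F_{d^*})$, we obtain a matrix $Q\in\mathbb R^{d^*\times d_{J_2}}$ such that $\hat S=Qh^{(J_2)}$ satisfies $|S-\hat S|\le CA\epsilon$ on the sphere. Proposition 1 gives $|S|\le CA$, so both $S$ and $\hat S$ take values in $[-R,R]^{d^*}$ with $R=CA$.

Take $\Phi$ from Lemma 2. Give the final layer the rows $\hat a_k^{T}Q$, the biases $\hat b_k$ and the coefficients $\hat c_k$. The network outputs $\Phi(\hat S)$, and

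$$|\Phi(\hat S)-f(S)|\le|\Phi(\hat S)-f(\hat S)|+|\hat S-S|^\beta\le CA^\beta N^{-\beta/d^*}.\qquad\square$$

**Remark 1.** The depth of the network in [7] can be read from its proof. With $\epsilon=N^{-1/d^*}$, it uses on the order of $\epsilon^{-(d-1)/r}$ directions and $\epsilon^{-(d+3+r)/(2r)}$ knots. Its second convolutional group has a length of at least the order of their product, which is $\epsilon^{-\frac12-\frac{6d+2}{4r}}$.

We use more directions but fewer knots. Since $(5d+4)/(6d+2)\le19/20$ for $d\ge3$, the exponent in (5) is strictly smaller for every $\rho\in(\frac{19}{20}r,r)$. Table 1 compares the two proofs.

**Table 1.** The two proofs of (4), with $\epsilon=N^{-1/d^*}$.

| | Huang [7] | This paper |
|---|---|---|
| Ridge decomposition | Gegenbauer kernels and cubature | Fourier series |
| Interpolated profile | a kernel of growing degree | $e^{iu}$ |
| Outer function | quoted theorem | Proposition 2 and (6) |
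| Second convolutional group | grows with $N$ | one layer |
| Order of the depth | $\epsilon^{-\frac12-\frac{6d+2}{4r}}$ | $\epsilon^{-\frac12-\frac{5d+4}{4\rho}}$, any $\rho\in(0,r)$ |

We do not claim that (5) is optimal. For small $r$, the harder shallow network theorems of [9,15] need fewer neurons than Lemma 1. Their ReLU rates never exceed the order $M^{-\frac12-\frac3{2d}}$, however, so quoting them would not recover the depth of [7] when $r>3d+1$.

**Remark 2.** If the depth is left unrestricted, (4) reduces to universality as in [1]. By the Stone–Weierstrass theorem and the interpolant $E$, the continuous function $f^*$ is a uniform limit of sums of ReLU neurons. Lemma 3 realizes each such sum as $z=q\cdot h^{(J_2)}$ for some vector $q$. Two final neurons then recover $z$, since

$$\frac{\hat\sigma(u_0+\eta z)-\hat\sigma(u_0)}{\eta\,\hat\sigma'(u_0)}\longrightarrow z$$

uniformly on bounded sets as $\eta\to0$. Thus the error can be made arbitrarily small when $N\ge2$. For $N=1$, the zero network has error at most $\|f\|_\infty$. This proves (4) alone with $c_1=1$. The composite structure of $f^*$ matters only when the depth is also controlled.

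### 3.2. Polynomial and Symmetric Polynomial Features

The rates in Theorems 2 and 3 of [7] need no separate construction.

**Corollary 1.** *In Theorem 1, let the features be polynomials of degree at most $q\ge1$. Then (4) holds with $c_1=CB_F^\beta$ and $J_2\le CN^{1/d^*}$, where $C$ depends only on $d,d^*,\beta,q$. If the polynomials are symmetric and $q<d^*$, there is a network with error $O(N^{-\beta/q})$ and $J_2=O(N^{1/q})$, with constants independent of $N$.*

**Proof.** Take $\rho=(5d+4)/2$ and $r=\rho+1$. Spherical polynomials of degree at most $q$ form a finite-dimensional space, so $\|F_\tau\|_{W^r_\infty}\le CB_F$. This gives the first claim.

A symmetric polynomial of degree at most $q$ is a polynomial in the elementary symmetric polynomials $e_1,\dots,e_q$. With $f$ extended as above, we get $f^*=\tilde f(e_1,\dots,e_q)$, where $\tilde f$ is Lipschitz-$\beta$ on every cube. Apply the first claim to these $q$ features. $\square$

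## 4. Conclusions

Huang's rate $N^{-\beta/d^*}$ follows from one trigonometric estimate, linear interpolation of $e^{iu}$, difference quotients of the activation, and one polynomial factorization. Analysis on the sphere enters only through the Sobolev embedding. The proof covers every $r>0$ and $0<\beta\le1$, keeps the original architecture and bias restriction, and lowers the order of the depth.
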